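# Learning OR Bids Without Bundle Prices: Tight Bounds for Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

An OR bid on $m$ goods can be learned with polynomially many value queries and bundle-price demand queries. Lahaie, Constantin and Parkes, who proved this, left open whether equivalence queries could replace the demand queries, and conjectured that demand queries are strictly stronger. We prove the separation for OR bids, when hypotheses are written in OR, XOR, OR\* or any similar packing language. Counting queries plus hypothesis size, the optimal cost of learning OR bids of size $m^a$ with value and equivalence queries is $m^{\Theta(\sqrt m)}$, for each fixed $a\ge3$. The lower bound allows randomization and item-price demand queries. If one-way functions exist, polynomial-time learning with these queries is impossible even with arbitrary circuits as hypotheses.

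## 1 Introduction

Exact learning algorithms are a standard source of elicitation protocols for combinatorial auctions [Blum *et al.*, 2004]. Lahaie and Parkes [2004] showed how to turn a learner that uses *value* and *equivalence* queries into an auction that uses value and *demand* queries, and they supplied such a learner for XOR bids.

The OR language was handled differently. Lahaie, Constantin and Parkes [2005] learn an OR bid of size $s$ on $m$ goods with $s$ value queries and $s(m+1)+1$ demand queries, whose prices are themselves OR bids of size $O(s+m)$. The prices force each new counterexample to lie inside the previous one, which an equivalence query cannot do. The authors reported knowing no learner for OR based on value and equivalence queries, and conjectured that demand queries are strictly more powerful.

We show that their theorem cannot be improved in this direction, and we determine the price of giving up bundle prices. We allow hypotheses to be *packing bids*, a class that contains XOR, OR, OR\* and all OR/XOR formulas. The *cost* of a learner is its number of queries plus the size of its largest hypothesis. Our main result (Theorem 3) is that for $m^3\le s\le 2^{cm}$, where $c>0$ is an absolute constant, the optimal cost with value and equivalence queries is

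$$2^{\Theta\left(\sqrt{m\,\log s\,\log (m/\log s)}\right)}.$$

For polynomial $s$ in this range the cost is $m^{\Theta(\sqrt m)}$. If hypotheses must have polynomial size, then $2^{\Omega(m)}$ queries are needed. Both lower bounds hold for randomized learners that may also ask demand queries with item prices.

Some restriction on hypotheses or on computation is unavoidable, because the halving algorithm learns any finite class with logarithmically many unrestricted equivalence queries [Angluin, 1988]. We therefore also consider polynomial-time learners whose hypotheses are arbitrary circuits. If one-way functions exist, these learners fail as well (Theorem 4).

Both lower bounds use one construction, which we call a *lock*. It is a secret partition of a public set of goods. At any fixed item prices, with overwhelming probability, the agent uses either all blocks of the partition or none of them. Her replies then say nothing about the individual blocks.

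**Related Work.** Blum *et al.* [2004] and Blumrosen and Nisan [2009] prove lower bounds for item-price demand queries, and the latter separate item prices from bundle prices for allocation problems. Balcan *et al.* [2012] and Goldberg *et al.* [2020] give lower bounds for learning other valuation classes from examples, value queries or demand queries. These results do not address OR bids under equivalence queries. We know of no earlier superpolynomial lower bound for that problem.

Our adversary imitates a function that has no short representation, but that agrees with most targets on any one query. This strategy comes from work on approximate fingerprints and certificates [Angluin, 1990; Hellerstein *et al.*, 1996]. The new part is the construction of such a function for OR bids. Its convexity step is in the spirit of Behrend [1946], and its use of many matchings, each singled out by the points it covers, was suggested by the graphs of Ruzsa and Szemerédi [1978]. A square-root exponent also governs proper learning of DNF from equivalence queries alone [Hellerstein *et al.*, 2012]. Cryptographic hardness in the presence of membership queries goes back to Goldreich *et al.* [1986] and Angluin and Kharitonov [1995].

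## 2 Preliminaries

There is one agent and a set $G$ of $m\ge 2$ goods. A valuation is a monotone function $v:2^G\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. Logarithms are binary, and $[\cdot]$ is the indicator of a condition.

### 2.1 Bidding Languages

An *atomic bid* is a nonempty bundle with a nonnegative value. An *OR bid* is a list of atomic bids. It assigns to $S$ the largest total value of a collection of pairwise disjoint atomic bids inside $S$. Its *size* is the length of the list. OR valuations are superadditive: $v(S\cup T)\ge v(S)+v(T)$ for disjoint $S$ and $T$.

**Definition 1** *A* packing bid *is a list of atomic bids together with a nonempty family of* admissible *sublists. The family is closed under taking sublists, and the bundles in each admissible sublist are pairwise disjoint. The value of $S$ is the largest total value of an admissible sublist inside $S$. The size is the number of atomic bids.*

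The description of the admissible family is not charged. XOR bids, OR bids, the intermediate languages of Lahaie *et al.* [2005] and OR/XOR formulas are all packing bids. So are OR\* bids [Nisan, 2000], where the dummy items serve only to define admissibility.

A bundle $S$ is *irreducible* for a valuation $h$ if $h(S)>0$ and $h(S)>h(U)+h(S\setminus U)$ whenever $\emptyset\ne U\subsetneq S$.

**Lemma 1** *In any packing bid for $h$, every irreducible bundle is the bundle of some atomic bid. If $h$ is superadditive, every bundle $S$ contains disjoint irreducible bundles whose values sum to $h(S)$.*

**Proof.** Let $S$ be irreducible. An optimal admissible sublist for $S$ is nonempty, so let $B$ be one of its bundles. Closure under sublists gives $h(B)+h(S\setminus B)\ge h(S)$, and hence $B=S$.

For the second claim, repeatedly split a bundle into two nonempty parts of the same total value, and discard parts of value zero. By superadditivity, every part that remains at the end is irreducible. □

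### 2.2 Queries

The learner knows $m$ and a bound $s$ on the size of the target OR bid $v$. It may ask the following queries.

**Value query.** The learner names $S$ and receives $v(S)$.

**Equivalence query.** The learner presents a hypothesis $h$. The agent confirms that $h=v$, or returns a bundle $S$ with $h(S)\ne v(S)$.

**Item-price demand query.** The learner names $p\in\mathbb R^G_{\ge0}$. The agent returns a *best response*, that is, a bundle maximizing $v(S)-p(S)$, where $p(S)=\sum_{x\in S}p_x$.

As usual, a learner must work whichever valid replies the agent chooses. Its final description of $v$ may be in any format.

For an OR bid $g$ we write
$$g_p(U)=\max_{T\subseteq U}\,\bigl(g(T)-p(T)\bigr).$$
Since prices are nonnegative, this is also the largest total of value minus price over collections of disjoint atomic bids inside $U$.

## 3 Hiding Atomic Bids from Item Prices

We first build a small weighted packing problem with many optimal partitions. At any prices, few of these partitions can be used partially in a near-optimal solution. A lock consists of many copies of this problem.

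### 3.1 Cells

Fix $k\ge2$. A *cell* $V$ has $N=7k-6$ goods: $x_0,\dots,x_{k-1}$, and $y_{a,j}$ for $a\in\{1,2,3\}$ and $1\le j\le 2k-2$. A *color* is a vector $t\in\{0,\dots,k-1\}^3$. Each color partitions $V$ into $k$ *pieces*:

$$P_i^t=\{x_i,\ y_{1,i+t_1},\ y_{2,i+t_2},\ y_{3,i+t_3}\}\quad(1\le i\le k-1),\qquad P_0^t=V\setminus\bigcup_{i\ge1}P_i^t .$$

We call this partition the *class* of $t$. A piece determines both its index and its color.

A *packing* is a set of pairwise disjoint pieces, of any colors. Since $x_i\in P_i^t$, a packing has at most one piece of each index. A packing *splits* $t$ if it contains some but not all pieces of color $t$. Thus a packing splits at most $k$ colors.

Given weights $\pi$ on pieces and item prices $p$, let $u(A)=\pi(A)-p(A)$ be the total weight minus the total price of the packing $A$. Let $u^*$ be the maximum of $u$. A packing is *near-optimal* if $u(A)\ge u^*-2k$. A color is *exposed* at $p$ if some near-optimal packing splits it.

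**Lemma 2** *There are integer weights $\pi\ge2$, of $O(k^5\log k)$ bits each, and a number $W$ such that:*

*(a) every class has weight $W$, and no packing has larger weight;*

*(b) at any item prices, at most $7k^2$ of the $k^3$ colors are exposed.*

**Proof.** Let $M=3k^3$, and start with the weights
$$\pi_0(P_i^t)=M-\|t\|^2\quad(i\ge1),\qquad \pi_0(P_0^t)=M+(k-1)\|t\|^2,$$
where the norm is Euclidean. Every class has weight $kM$. A packing with fewer than $k$ pieces has weight at most $(k-1)M+3k^2(k-1)<kM$.

Now consider a packing with $k$ pieces $P_0^t,P_1^{t(1)},\dots,P_{k-1}^{t(k-1)}$. For each $a$, the $k-1$ goods $y_{a,i+t_a(i)}$ are distinct and avoid $P_0^t$. They must therefore be $y_{a,1+t_a},\dots,y_{a,k-1+t_a}$ in some order. Summing the second subscripts gives $\sum_i t(i)=(k-1)t$. The weight of the packing is then
$$kM+(k-1)\|t\|^2-\sum_i\|t(i)\|^2=kM-\sum_i\|t(i)-t\|^2 .$$
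So every packing other than a class has $\pi_0$-weight at most $kM-1$.

Next we perturb the weights. For $1\le i\le k-1$ and each color $t$, put
$$\Phi_{i,t}(A)=[P_i^t\in A]-[P_0^t\in A].$$
The vector $\Phi(A)$ is additive over pieces and vanishes on classes. It has a nonzero coordinate of color $t$ exactly when $A$ splits $t$. Number its coordinates $1,\dots,d$, where $d=(k-1)k^3$. Let $H=(N+2)!$ and $R=5kH$, and define
$$\pi(A)=R^{d+1}\pi_0(A)+\sum_{l=1}^dR^l\,\Phi_l(A).$$
The last sum has absolute value less than $R^{d+1}$. This gives (a) with $W=R^{d+1}kM$, and it gives the stated bounds on the weights.

For (b), suppose that more than $k(N+1)$ colors are exposed. Each packing splits at most $k$ colors. We can therefore choose near-optimal packings $A_1,\dots,A_{N+2}$, each of which splits a color that no earlier one splits. The vectors $\Phi(A_j)$ are then linearly independent.

For each $j$, take the incidence vector of the goods covered by $A_j$ and append a coordinate equal to 1. These $N+2$ vectors lie in $\{0,1\}^{N+1}$. By Cramer's rule they satisfy a nontrivial integer relation with coefficients $|c_j|\le(N+1)!$. Hence
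$$\sum_jc_j=0,\qquad \sum_jc_j\,p(A_j)=0,\qquad \sum_j|c_j|\le H,$$
and so
$$\Bigl|\sum_jc_j\pi(A_j)\Bigr|=\Bigl|\sum_jc_j\bigl(u(A_j)-u^*\bigr)\Bigr|\le 2kH. \tag{1}$$

On the other hand, $\sum_jc_j\pi(A_j)=\sum_{l=1}^{d+1}z_lR^l$ for integers $z_l$, where $z_l=\sum_jc_j\Phi_l(A_j)$ for $l\le d$. The numbers $z_1,\dots,z_d$ have absolute value at most $H$, and by independence they are not all zero. Let $l$ be the largest index with $z_l\neq0$. The sum has absolute value at least
$$R^l\Bigl(1-\frac H{R-1}\Bigr)\ge \frac R2>2kH,$$
which contradicts (1). So at most $k(N+1)\le7k^2$ colors are exposed. □

Arrange the indices $0,\dots,k-1$ on a cycle. An *arc* is a nonempty proper set of consecutive indices. For a set $J$ of indices, write $P_J^t=\bigcup_{i\in J}P_i^t$ and $\pi_J^t=\sum_{i\in J}\pi(P_i^t)$. The *cell bid* $g$ is the OR of

- the atomic bid $(V,W)$, and
- the atomic bids $(P_I^t,\ \pi_I^t-1)$, for all colors $t$ and arcs $I$.

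It has size at most $k^5$, and $g(V)=W$ by Lemma 2(a).

The next lemma measures what the agent would gain from a further bid that offers $P_J^t$ at its full weight.

**Lemma 3** *Let $J$ be a nonempty proper set of indices, consisting of $r$ maximal arcs. Put*
$$\Delta=\pi_J^t-p(P_J^t)+g_p(V\setminus P_J^t)-g_p(V).$$
*Then $\Delta\le r$. If $t$ is not exposed at $p$, then $\Delta\le-r$.*

**Proof.** The bundle $P_J^t$ is a disjoint union of $r$ atomic bids of $g$, with total value $\pi_J^t-r$. Adding these to an optimal collection in $V\setminus P_J^t$ shows that $\Delta\le r$.

Now suppose that $t$ is not exposed. An optimal collection in $V\setminus P_J^t$ consists of some number $q\ge0$ of arc bids. Break them into their pieces, and add the pieces $P_i^t$ for $i\in J$. This gives a packing $A$ with
$$\Delta=u(A)-q-g_p(V).$$

If $A$ is the class of $t$, the $q$ arcs partition the complement of $J$. That complement also has $r$ maximal arcs, so $q\ge r$. Moreover $u(A)=W-p(V)\le g_p(V)$. Hence $\Delta\le-r$.

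Otherwise $A$ splits $t$, so $u(A)<u^*-2k$. Single indices are arcs, so $g_p(V)\ge u^*-k$. Hence $\Delta<-k\le-r$. □

### 3.2 Locks

From now on, cells have $k\ge784=28^2$. A *lock* is a union $Z$ of $n$ disjoint cells. Its *base bid* $b$ is the OR of their cell bids.

A *key* chooses one color in each cell. It partitions $Z$ into *blocks* $B_0,\dots,B_{k-1}$, where $B_i$ is the union of the $n$ chosen pieces of index $i$. Let $\omega_i$ be the total weight of those pieces. For a set $J$ of indices, let $B_J=\bigcup_{i\in J}B_i$ and $\omega_J=\sum_{i\in J}\omega_i$. For every key,
$$\sum_i\omega_i=nW=b(Z).$$

**Definition 2** *A key* holds *at item prices $p$ if, for every nonempty proper set $J$ of indices,*
$$\omega_J-p(B_J)+b_p(Z\setminus B_J)\le b_p(Z)-1 .$$

**Lemma 4** *At any fixed item prices, a uniformly random key holds with probability at least $1-k^{-n/4}$.*

**Proof.** Suppose that the chosen color is exposed in fewer than $n/2$ cells. Fix any $J$, with $r\ge1$ maximal arcs, and sum Lemma 3 over the cells. The unexposed cells outnumber the exposed ones, so the total is at most $-r\le-1$. Thus the key holds.

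By Lemma 2(b), the chosen colors are exposed independently, each with probability at most $7/k$. At least $n/2$ of them are exposed with probability at most
$$2^n(7/k)^{n/2}=(28/k)^{n/2}\le k^{-n/4}.\qquad\square$$

## 4 Query Requirements of Learning OR Bids

### 4.1 The Lower Bound

Let $s\ge m^3$, and let $k$ be an integer with
$$784\le k\le\min\Bigl\{\sqrt m,\ \frac m{2\log s}\Bigr\}. \tag{2}$$
Put $n=\lfloor m/(14k)\rfloor$ and $\ell=\lfloor(\log s)/2\rfloor$. Then $n\ge m/(28k)$ and $\ell>(\log s)/3$.

Take a lock $Z$ with $n$ cells. Take also disjoint sets $X_0,\dots,X_{k-1}$ of further goods, each consisting of $\ell$ pairs. This uses at most $7kn+2k\ell\le m$ goods, and any remaining goods are worthless. A *transversal* of a set of pairs contains exactly one good from each pair.

The target $v$ depends on a uniformly random key. It is the OR of the base bid $b$ and the *hidden bids*
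$$\bigl(B_i\cup Y,\ \ \omega_i+\tfrac12[i=0]\bigr),\qquad 0\le i<k,\quad Y\text{ a transversal of }X_i .$$
Its size is at most $nk^5+k2^\ell\le m^3/14+\sqrt{ms}\le s$.

We compare $v$ with a valuation that does not depend on the key:
$$f(S)=b(S\cap Z)+\tfrac12\,[\,Z\subseteq S\text{ and }S\text{ meets all }k\ell\text{ pairs}\,].$$

**Lemma 5** *Every packing bid for $f$ has size greater than $s^{k/3}$.*

**Proof.** Let $S$ be the union of $Z$ and a transversal of all $k\ell$ pairs. Then $f(S)=b(Z)+\frac12$, and no proper subset of $S$ earns the extra $\frac12$. Since $b$ is superadditive, $S$ is irreducible. There are $2^{k\ell}>s^{k/3}$ such bundles, so Lemma 1 applies. □

**Lemma 6** *Let $\delta=k^{-n/4}$. At any fixed item prices, $v$ and $f$ have the same best responses with probability at least $1-\delta$. For any fixed bundle $S$, $v(S)=f(S)$ with probability at least $1-\delta$.*

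**Proof.** We always have $v\ge f$, by using either base bids alone or one hidden bid of each index.

Suppose that the key holds at $p$, and let $T$ be a best response for $v$. Take a collection of atomic bids attaining $v(T)$, and let $J$ be the set of indices of its hidden bids. There is at most one hidden bid of each index. If $J$ were nonempty and proper, we would have
$$v(T)-p(T)\le\omega_J+\tfrac12-p(B_J)+b_p(Z\setminus B_J)\le b_p(Z)-\tfrac12 .$$
This is impossible, since base bids alone achieve utility $b_p(Z)$.

If $J$ is empty, then $v(T)\le b(T\cap Z)\le f(T)$. If $J$ contains all indices, the hidden bids cover $Z$ and $T$ meets every pair, so $v(T)=nW+\frac12=f(T)$. Hence $v(T)=f(T)$ for every best response $T$ of $v$. Together with $v\ge f$, this shows that $v$ and $f$ have the same maximum utility and the same best responses. Lemma 4 gives the first claim.

For the second claim, price the goods of $S$ at zero. Give all other goods a price exceeding every value of $v$ under every key. The two maximum utilities are then $v(S)$ and $f(S)$. □

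**Theorem 1** *Let $s\ge m^3$ and let $k$ satisfy (2). Consider a randomized learner that uses value queries, item-price demand queries, and equivalence queries whose hypotheses are packing bids of size at most $s^{k/3}$. If it identifies every OR bid of size at most $s$ with probability at least $1/2$, then in the worst case it makes at least*
$$\tfrac12\,k^{m/(112k)}-1$$
*queries.*

**Proof.** Fix an order on bundles, and define a *reference reply* to each query.

- To a value query on $S$, it is $f(S)$.
- To a demand query, it is the first best response for $f$.
- To an equivalence query $h$, it is the first bundle on which $h$ and $f$ differ. Such a bundle exists by Lemma 5.

The agent gives the reference reply whenever it is valid for $v$, and any valid reply otherwise. By Lemma 6, the reference reply to a fixed query is valid with probability at least $1-\delta$.

Suppose that the learner makes at most $Q$ queries, and fix its random choices. Run it on the reference replies, stopping it with failure if it breaks the limit on queries or on hypotheses. This run does not depend on the key.

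If the run outputs $f$, the output is wrong for every key, because $v$ has size at most $s$ and $f$ does not. If it outputs another function, fix a bundle on which that function differs from $f$, and treat this bundle as one more value query.

By a union bound, with probability at least $1-(Q+1)\delta$ the real run follows the reference run and fails to identify $v$. Averaging over the learner's choices gives $(Q+1)\delta\ge\frac12$. Finally, $\delta\le k^{-m/(112k)}$. □

In particular, take $s=m^3$ and let $k$ be a large constant. Then $s^{k/3}=m^k$, so a learner whose packing hypotheses have polynomial size needs $2^{\Omega(m)}$ queries.

The algorithm of Lahaie *et al.* [2005] learns the same targets with $O(m^4)$ value and bundle-price demand queries. After that, any equivalence query can be answered without the agent. So for OR targets, with value queries available on both sides, bundle-price demand queries are strictly more powerful than equivalence queries with polynomial-size packing hypotheses.

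### 4.2 A Matching Learning Algorithm

The hard targets hide about $k$ disjoint blocks of about $m/k$ goods each. The following algorithm shows that this trade-off is the only obstacle. It finds small atomic bids by exhaustive search and memorizes unions of large ones.

Fix an integer $2\le k\le m$. First query the value of every bundle with at most $m/k$ goods. These values determine the set $\mathcal A$ of irreducible bundles with at most $m/k$ goods. Initialize the hypothesis $\tilde v$ to the OR of the bids $(U,v(U))$ for $U\in\mathcal A$.

Then repeatedly ask an equivalence query on $\tilde v$. Pass each counterexample to Algorithm 1, and add the bundle it returns to $\tilde v$, with its true value.

> **Algorithm 1** strip($S$)
>
> **while** some $U\subseteq S$ is a singleton or a member of $\mathcal A$, and $v(S)=v(U)+v(S\setminus U)$ **do**
>
> &emsp; $S:=S\setminus U$
>
> **end while**
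>
> **return** $S$

Every atomic bid of $\tilde v$ carries its true value. Superadditivity therefore gives $\tilde v\le v$ throughout. Also, $\tilde v$ agrees with $v$ on singletons and on $\mathcal A$.

**Lemma 7** *Given a counterexample, Algorithm 1 returns a counterexample that is a union of at most $k-1$ irreducible bundles of $v$.*

**Proof.** If $\tilde v(S)<v(S)$ and the loop removes $U$, then
$$\tilde v(S\setminus U)\le\tilde v(S)-\tilde v(U)<v(S)-v(U)=v(S\setminus U).$$
So the returned bundle $S$ is a counterexample.

By Lemma 1, $S$ contains disjoint irreducible bundles whose values sum to $v(S)$. Suppose that they missed a good of $S$, or that one of them belonged to $\mathcal A$. By superadditivity, that good or that bundle would satisfy the loop condition. Hence they cover $S$ and each has more than $m/k$ goods. There are therefore fewer than $k$ of them. □

**Theorem 2** *For each integer $2\le k\le m$, an OR bid of size at most $s$ can be learned deterministically with OR hypotheses of size at most $s^{k-1}$, at most $s^{k-1}+1$ equivalence queries, and at most $(ek)^{m/k}+O\bigl(m(s+m)s^{k-1}\bigr)$ value queries.*

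**Proof.** The first phase makes $\sum_{j\le m/k}\binom mj\le(ek)^{m/k}$ queries. By Lemma 1, $v$ has at most $s$ irreducible bundles. Every bundle in $\tilde v$ is a nonempty union of at most $k-1$ of them, and there are at most $s^{k-1}$ such unions. Each round adds a new one, since the bundle added is a counterexample. A call to Algorithm 1 makes at most $m$ removals, and each test of its loop condition takes $O(s+m)$ value queries. □

Recall that the cost of a learner is its number of queries plus the size of its largest hypothesis, in the worst case.

**Theorem 3** *There is a constant $c>0$ such that, for $m^3\le s\le2^{cm}$, the optimal cost of learning OR bids of size at most $s$ with value and equivalence queries and packing hypotheses is*
$$2^{\Theta\left(\sqrt{m\,\log s\,\log(m/\log s)}\right)} .$$
*The upper bound is attained deterministically with OR hypotheses. The lower bound holds for randomized learners with success probability $1/2$, even if they also use item-price demand queries.*

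**Proof.** Put $\rho=m/\log s\ge1/c$ and $k=\lceil\sqrt{\rho\log\rho}\,\rceil$. Since $s\ge m^3$, we have $\rho\log\rho\le m/3$. For small enough $c$, it follows that $784\le k\le\min\{\sqrt m,\rho/2\}$, which is (2). Both $k\log s$ and $(m/k)\log k$ are $\Theta(\sqrt{m\log s\log\rho})$.

By Theorem 1, the cost is at least $\min\{s^{k/3},\ \frac12k^{m/(112k)}-1\}$. By Theorem 2, it is at most $(ek)^{m/k}+s^{O(k)}$. □

### 4.3 Using Circuits as Hypotheses

The function $f$ of Section 4.1 has a small circuit, so a richer hypothesis language might seem to help. However, locks can conceal a whole computation inside an OR bid.

We use the following result [Goldreich *et al.*, 1986; Håstad *et al.*, 1999]. If one-way functions exist, there is a polynomial-time computable family $\varphi_\sigma:\{0,1\}^\lambda\to\{0,1\}$, with seeds $\sigma\in\{0,1\}^\lambda$, that is *pseudorandom*. This means that no probabilistic polynomial-time oracle algorithm distinguishes $\varphi_\sigma$, for uniform $\sigma$, from a uniformly random function with more than negligible advantage. Here negligible means $\lambda^{-\omega(1)}$.

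**Theorem 4** *Suppose that one-way functions exist. For each $\lambda$ there are a random OR bid $v$ of description length polynomial in $\lambda$, a strategy of valid replies, and fixed, efficiently computable bundles $S_z$ for $z\in\{0,1\}^\lambda$, with the following property. Take any probabilistic polynomial-time learner that uses value queries, item-price demand queries, and equivalence queries with arbitrary circuits as hypotheses. Then:*

*(a) it identifies $v$ with negligible probability;*

*(b) given a uniformly random $z$ after its last query, it predicts $v(S_z)$ with probability at most $1/2$ plus a negligible amount.*

**Proof.** *The target.* Take a polynomial-size circuit of fan-in at most two that computes
$$\varphi_\sigma(z)\vee e_1\vee\dots\vee e_\lambda .$$
Input node $j$ has two outgoing wires, carrying $z_j$ and $e_j$. The bits of $\sigma$ come from constant gates with one outgoing wire each, and the wiring does not depend on $\sigma$. The result is sent to a separate output node. We may assume that every node has a path to the output node, so the circuit is connected.

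Give each wire its own lock, with $k=784$ and $n=\lambda$. Choose two independent random keys for it, one for each bit that the wire might carry. Under each key, call $B_0$ the *tail half* and the union of the other blocks the *head half*. The weight of a half is the sum of the corresponding $\omega_i$. Let $Z$ be the union of all the locks, and let $b$ be the OR of their base bids. Add a pair of goods $a_j^0,a_j^1$ for each input node $j$.

Each node has one hidden bid for each *permitted* assignment of bits to its wires. The bid contains the corresponding tail halves of its outgoing wires and head halves of its incoming wires, and its value is their total weight. The permitted assignments are as follows.

- A gate permits the assignments on which all its outgoing wires carry the correct result.
- Input node $j$ permits $(z_j,e_j)=(0,0)$, $(1,0)$ and $(0,1)$. These three bids also contain $\{a_j^0\}$, $\{a_j^1\}$ and $\{a_j^0,a_j^1\}$, respectively.
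- The output node permits only the bit 1, and its bid is worth an extra $\frac12$.

The target $v$ is the OR of $b$ and the hidden bids, for a uniform seed $\sigma$. Put $Y_z=\{a_j^{z_j}:1\le j\le\lambda\}$ and $S_z=Z\cup Y_z$.

Call a bundle *accepted* if it meets every pair, and either contains a whole pair or contains some $Y_z$ with $\varphi_\sigma(z)=1$. Define
$$f(S)=b(S\cap Z)+\tfrac12\,[\,Z\subseteq S\text{ and }S\text{ is accepted}\,].$$
This function depends on $\sigma$ but not on the keys. The hidden bids of an accepting computation are disjoint and have total value $b(Z)+\frac12$, so $v\ge f$.

We also have $v\ne f$. The hidden bid of a constant gate is a block $B_0$ with value $\omega_0$. In each cell, the only base bid inside $P_0^t$ is the bid on $P_0^t$ itself. Hence $f(B_0)=\omega_0-\lambda<v(B_0)$.

*The analogue of Lemma 6.* Fix item prices $p$. Suppose that all keys hold at $p$, and that the two keys of each wire differ. With $E$ wires, Lemma 4 shows that this fails with probability at most $3E\cdot784^{-\lambda/4}$, which is negligible.

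Two hidden bids of the same node intersect, because any two tail halves of a wire share the goods $x_0$, and any two head halves share the goods $x_1$. A tail half and a head half of one wire are disjoint only if they stand for the same bit, because the blocks $B_0$ of different keys are distinct and have equal size.

Take a collection of atomic bids attaining $v(T)$, for a best response $T$. Let $U$ be the set of nodes whose hidden bids it uses. Set aside the extra $\frac12$ and the nonnegative prices of goods outside $Z$, and account for the utility wire by wire.

- A wire with no endpoint in $U$ contributes at most the optimal base utility of its lock.
- So does a wire with both endpoints in $U$, since its two halves cover the lock and have total weight $\lambda W$.
- A wire with exactly one endpoint in $U$ contributes at least 1 less than that optimum, by Definition 2.

If $U$ is nonempty and proper, connectivity gives a wire of the third kind. The utility is then at most $b_p(Z)-\frac12$, which is impossible. So $U$ is empty, or the collection encodes an accepting computation and covers $Z$. In both cases $v(T)=f(T)$.

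As in Lemma 6, it follows that $v$ and $f$ have the same best responses at any fixed prices, and the same value on any fixed bundle, except with negligible probability.

*Reference replies.* We compute replies for $f$ in polynomial time, using only an oracle for $\varphi_\sigma$. Cells have constant size, so values and best responses for $b$ can be found cell by cell.

1. A value query needs at most one oracle call.
2. For an equivalence query $h$, call the oracle on $\lambda$ strings $z$ not used before. Return one of these $S_z$ with $h(S_z)\ne f(S_z)$, and abort if there is none.
3. For a demand query, compare a best response for $b$ with $Z\cup Y$, where $Y$ is a cheapest accepted set of paired goods. A cheapest accepted set containing a whole pair is found directly. To find a cheapest accepted $Y_z$, list the strings $z$ in nondecreasing order of $p(Y_z)$ until one has $\varphi_\sigma(z)=1$. Abort if $\lambda$ previously unused strings have all given 0.

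The list in step 3 is produced by best-first search on the hypercube, starting from the cheaper good of every pair. The search visits at most $\lambda$ strings beyond those already used, so it takes polynomial time.

Run the learner on these replies, and first suppose that the oracle is a uniformly random function. Each query then aborts with probability at most $2^{-\lambda}$. The final random $z$ is unused except with negligible probability, and in that case $f(S_z)$ is uniform on two values. The whole experiment takes polynomial time. By pseudorandomness, with the oracle $\varphi_\sigma$ the abort probability is still negligible, and so is the learner's advantage in predicting $f(S_z)$.

The agent gives the reference replies as long as they exist and are valid for $v$, and arbitrary valid replies afterwards. The reference run does not depend on the keys. By a union bound over its polynomially many queries, except with negligible probability the real run equals the reference run and $v(S_z)=f(S_z)$. This proves (b).

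For (a), fix $\sigma$ and the learner's random choices. If the reference run outputs $f$, the output is wrong because $v\ne f$. Any other output differs from $f$ on a bundle that does not depend on the keys, and $v$ agrees with $f$ there except with negligible probability. □

Part (b) does not rest on the difficulty of evaluating OR bids. A small circuit computes $f(S_z)$, and $v(S_z)$ equals it with overwhelming probability.

## 5 Conclusions and Future Work

Bundle prices are essential to the polynomial-query learning of OR bids by Lahaie *et al.* [2005]. With value queries, item-price demand queries and equivalence queries on packing hypotheses, the optimal cost for targets of size $m^a$, $a\ge3$, is $m^{\Theta(\sqrt m)}$. In the range of Theorem 3, item prices change the exponent by at most a constant factor. If one-way functions exist, circuit hypotheses do not restore polynomial-time learning.

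These bounds concern exact learning of one valuation under worst-case valid replies. They are not lower bounds for finding an efficient allocation, or for approximating a valuation. It would be useful to know whether a similar separation holds for approximate learning. The exact exponent for targets with fewer than $m^3$ atomic bids also remains open.
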